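# How Accurate Is Min-Max Fuzzy Data Processing: The Approximation Exponent on Lipschitz Functions for Every Order of Layers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fuzzy data processing can be viewed as a sequence of layers computing minima, maxima, and functions of one variable. It is known which of the shortest such sequences are universal approximators. In this paper, we consider sequences of any length and find how accurate each of them is. We allow arbitrary continuous functions of one variable, minima and maxima of any number of arguments, and at most $s$ units per layer. For every universal sequence, the worst-case error on Lipschitz functions of $n\ge2$ variables has order $s^{-\alpha}$, where $\alpha$ is given by a simple formula. The upper and lower bounds agree up to a constant factor, except for one explicit family of sequences, where they agree up to a logarithmic factor.

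In particular, the best exponent is $1/(n-1)$ for three layers, $2/n$ for four or five layers, and $(\lfloor T/2\rfloor-1)/(n-1)$ for $T\ge6$ layers. We also find all the universal sequences when linear layers are allowed.

## 1 Formulation of the Problem: What Do We Gain from Additional Layers?

**Fuzzy techniques as the fastest universal approximators.** Kreinovich, Nguyen, and Sriboonchitta [8] studied parallel devices made of four types of layers: linear (L), non-linear functions of one variable (NL), Min, and Max. Their Proposition 4 concerns devices without L layers. It says that two layers do not suffice for universal approximation, and that among 3-layer devices with one NL layer, exactly two are universal: NL-Min-Max and NL-Max-Min. These correspond to the Mamdani and the logical approaches to fuzzy modeling. Their Proposition 1 similarly singles out the usual neural networks, L-NL-L.

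**Need to take the number of units into account.** These results assume unlimited parallelism. As noted in [8], with fewer processors we may need more layers. This raises two questions. In what order should the additional layers be placed? And what accuracy can we then reach with $s$ units per layer?

**What is known.** For Lipschitz functions of $n$ variables, the grid construction in [8] gives an error of order $s^{-1/n}$. Error estimates for specific max-min operators were obtained in [2] and, recently, in [14]. These operators also use one term per grid node, and their Lipschitz estimates do not improve on this order. Sugeno controllers with a bounded number of rules are nowhere dense [10].

Multi-stage rule bases have been proposed as a way to reduce the number of rules, and they are universal approximators [13, 15]. Universality and non-universality results for several deep networks based on min and max appear in [5, 9]. Errors that decrease exponentially with a power of the depth are known for networks that use linear layers and the discontinuous floor function [12]. To our knowledge, the optimal accuracy of a general sequence of NL, Min, and Max layers has not been determined.

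**What is done in this paper.** We replace the yes-or-no classification of short sequences by a formula for the optimal approximation exponent of *every* sequence of NL, Min, and Max layers. The formula identifies the largest exponent for each number of layers, and the proof gives the number of layers needed under limited parallelism. As an auxiliary result, we extend the yes-or-no classification to all sequences of all four types. The proofs are in the Appendix.

*Comment.* We count units and layers, not memory or connections. An NL unit may compute any continuous function, and in our constructions some of these functions are large look-up tables.

## 2 The Order of Layers Determines the Accuracy: Main Results

**Networks.** Fix $n\ge2$. We write $\|x\|=\max_i|x_i|$, and all logarithms are binary.

**Definition 1.** *A* network *is a finite sequence of layers, each consisting of units of one type. The inputs $x_1,\dots,x_n$ form layer 0, and the last layer has one unit. Each unit uses only outputs of the previous layer:*

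- *an NL unit applies its own continuous function $\mathbb R\to\mathbb R$ to one of them;*
- *a Min or Max unit returns the minimum or maximum of a fixed non-empty set of them;*
- *an L unit returns an affine function of them.*

*The* width *is the largest number of units in a layer. The* architecture *is the sequence of types of the layers. It is a* min-max architecture *if it has no L layers. It is* universal *if the functions computed by its networks are dense in $C([0,1]^n)$.*

Adjacent layers of the same type can be merged without increasing the width. So we always assume that adjacent types are different.

**Definition 2.** *Let* Lip *be the class of functions on $[0,1]^n$ for which $|f(x)-f(x')|\le\|x-x'\|$. For an architecture $w$ and an integer $s\ge n$, let*
$$E_w(s)=\sup_{f\in \mathrm{Lip}}\ \inf_a\ \max_{x\in[0,1]^n}|f(x)-a(x)|,$$
*where $a$ ranges over networks of architecture $w$ and width at most $s$.*

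**Which features of an architecture matter.** The NL layers cut a min-max architecture into *blocks* of Min and Max layers:
$$B_0\text{-NL-}B_1\text{-NL-}B_2\text{-}\cdots\text{-NL-}B_d,$$
possibly followed by one more NL layer. Here $B_0$ may be empty, while $B_1,\dots,B_d$ have $b_1,\dots,b_d\ge1$ layers.

**Definition 3.** *Let $m=b_1+\dots+b_d$. For $m\ge2$, the* effective depth *$D$ is obtained from $d$ by subtracting 1 if $b_1=1$, and subtracting a further 1 if $b_d=1$. The* exponent *of the architecture is*
$$\alpha=\begin{cases}1/(n-1)&\text{if } m=2,\\ 2/n&\text{if } m\ge3\text{ and }D=1,\\ D/(n-1)&\text{if } D\ge2.\end{cases}$$
*The architecture is* exceptional *if $b_d=1$, $m\ge3$, and either $D\ge2$ or $n=2$.*

Exactly one of the three cases applies, since $m\ge3$ implies $D\ge1$, and $D\ge2$ implies $m\ge4$.

**Proposition 1.** *Let $w$ be a min-max architecture. If $m\le1$, then $E_w(s)\ge1/(32n)$ for all $s\ge n$. If $m\ge2$, then there are constants $c,C>0$, depending only on $n$ and $w$, such that for all $s\ge n$:*

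- *if $w$ is not exceptional, then*
$$c\,s^{-\alpha}\le E_w(s)\le C\,s^{-\alpha};$$
- *if $w$ is exceptional, then*
$$c\,s^{-\alpha}(\log s)^{-1/(n-1)}\le E_w(s)\le C\,s^{-\alpha}.$$

*Comment.* The exponent is thus exact for every universal min-max architecture. For exceptional architectures, we do not know whether the logarithmic factor can be removed.

**Examples.** A power denotes repetition.

| Architecture | Layers | Exponent |
|---|---|---|
| NL-Min-Max | 3 | $1/(n-1)$ |
| NL-Max-NL-Max | 4 | $1/(n-1)$ |
| NL-Max-Min-Max | 4 | $2/n$ |
| (NL-Min-Max)$^k$, $k\ge2$ | $3k$ | $k/(n-1)$ |
| (NL-Max)$^k$, $k\ge4$ | $2k$ | $(k-2)/(n-1)$ |
| $W_D$ = NL-Min-Max-(NL-Max)$^{D-2}$-NL-Min-Max, $D\ge2$ | $2D+2$ | $D/(n-1)$ |

**Discussion.** With one NL layer, a third Min or Max layer improves the exponent when $n\ge3$, and further ones do not. In the middle of a network, a block of one layer gives the same exponent as a block of any length.

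At the two ends, a block of one layer costs one unit of effective depth, for two different reasons. In the first block, each unit can then choose among only $n$ functions of one variable. In the last block, the loss comes from the continuity of the NL units (Lemma 3 below).

**Which architecture is the best for a given computation time?**

**Proposition 2.** *Among universal min-max architectures with at most $T$ layers, the largest exponent is:*

- *$1/(n-1)$ for $T=3$, attained by NL-Min-Max;*
- *$2/n$ for $T=4$ and $T=5$, attained by NL-Max-Min-Max;*
- *$(\lfloor T/2\rfloor-1)/(n-1)$ for $T\ge6$, attained by $W_{\lfloor T/2\rfloor-1}$.*

None of these optimal architectures is exceptional.

**How much time do we need when parallelism is limited?**

**Proposition 3.** *Let $s\ge12n(n+1)$ and $0<\varepsilon<1$. The smallest number of layers in a min-max architecture $w$ with $E_w(s)\le\varepsilon$ is, up to factors depending only on $n$, equal to*
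$$1+\frac{\log(1/\varepsilon)}{\log s}.$$

## 3 Auxiliary Result: What If Linear Layers Are Also Allowed?

**Formulation of the problem.** With L layers, the error need not follow a power law. By Kolmogorov's theorem [6], every continuous function on the cube has the form $\sum_{k=0}^{2n}\Phi_k\big(\sum_i g_{ki}(x_i)\big)$ with continuous $\Phi_k$ and $g_{ki}$. So NL-L-NL-L has zero error at a finite width. We can still ask which mixed architectures are universal.

**Proposition 4.** *An architecture is universal if and only if at least one of the following conditions holds:*

- *it has three consecutive layers L-NL-L;*
- *it has an L or NL layer, and after the first such layer there are at least two layers whose type is not NL.*

*Comment.* Thus, exactly eleven 3-layer architectures are universal. Several are well known: L-NL-L [3], the two fuzzy architectures, L-Max-L and L-Min-L [8], and L-Min-Max [9]. The failure of NL-L-NL goes back to Arnold [1]. What Proposition 4 adds is a criterion for architectures of every length.

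## A Proofs

**Borrowed ideas.** Sharing one pool of clauses among all the rules is the idea behind the depth-3 Boolean circuits of size $O(2^{n/2})$; see [4]. Shifted grids with gaps, and the coding of a cell by one number, come from [6]. Counting circuits goes back to [11], and counting patterns of bumps to [7]. Tracing which argument each min or max selects is used, e.g., in [5].

**Two transformations.** We use the following facts throughout.

- *Copying.* A unit of any type can copy a signal. So if $w'$ is a subsequence of $w$, then $E_w(s)\le E_{w'}(s)$, and if $w'$ is universal, so is $w$.
- *Change of sign.* We can interchange Min and Max in a block $B_j$, $j\ge1$, by negating the outputs of the preceding NL layer and the inputs of the following one. If no NL layer follows, the result is negated, which is harmless since $\mathrm{Lip}=-\mathrm{Lip}$. So this interchange does not change $E_w(s)$.

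Below, $C$ denotes constants that depend only on $n$ and $w$.

**Proof of Proposition 1.** Parts 1°–4° give the upper bounds, and Parts 5°–9° give the lower bounds.

**1°. Reduction to three architectures.** By changes of sign, we can make the $m$ layers of $B_1,\dots,B_d$ alternate between Min and Max, starting with either type. So for $m\ge2$ we can obtain the subsequence NL-Min-Max, and for $m\ge3$ the subsequence NL-Max-Min-Max.

If $D\ge2$, delete from the alternating architecture the NL layer after $B_1$ if $b_1=1$, and the NL layer before $B_d$ if $b_d=1$. This leaves $D$ blocks after $B_0$, of which the first and the last have at least two layers. Deleting surplus layers and changing signs, we get $W_D$.

It is therefore enough to prove the upper bounds for these three architectures. Bounded values of $s$ are covered by increasing $C$, since a constant approximates any $f\in\mathrm{Lip}$ within $1/2$. We may assume that $0\le f\le1$, since a constant can be added to all units of the last NL layer. We extend $f$ to $\mathbb R^n$, with the same Lipschitz constant, by clipping each coordinate to $[0,1]$. We write $x=(y,z)$, where $y\in\mathbb R^{n-1}$ and $z=x_n$.

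**Lemma 1.** *Let $V_k$ and $G_k\ge0$ be finitely many functions on $[0,1]^n$. Suppose that at each point some $G_k$ equals 1, and that $|V_k-f|\le\delta$ wherever $G_k>0$. Then $|\max_k\min(V_k,G_k)-f|\le\delta$.*

*Proof.* A term with $G_k=0$ is at most $0\le f$. Any other term is at most $V_k\le f+\delta$. A term with $G_k=1$ is at least $\min(f-\delta,1)=f-\delta$. ∎

**2°. NL-Min-Max.** Let $\tau$ be a continuous function with values in $[0,1]$, equal to 1 on $[-1/(2N),1/(2N)]$ and to 0 outside $(-1/N,1/N)$. For $p\in\{0,1/N,\dots,1\}^{n-1}$, take $V_p=f(p,z)$ and $G_p=\min_i\tau(y_i-p_i)$. By Lemma 1, we get error at most $1/N$ with width $n(N+1)^{n-1}$. Thus, the error is at most $Cs^{-1/(n-1)}$.

**3°. NL-Max-Min-Max.** We cover the cube by surfaces on each of which $f$ depends only on $z$. Each rule recognizes a large piece of one surface by using clauses from a common pool.

*The surfaces.* Let $g(y,z)=f(y,z)+2z$. Its difference quotients in $z$ lie in $[1,3]$. So for each real $c$, there is a unique $z_c(y)$ with $g(y,z_c(y))=c$, and
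$$|z-z_c(y)|\le|g(y,z)-c|\le3\,|z-z_c(y)|.\tag{1}$$
Taking $z=z_c(y')$, we get $|z_c(y')-z_c(y)|\le\|y'-y\|$.

For an integer $J\ge1$, put
$$j_0=\left\lfloor \frac{J(n-2)}{2(n-1)}\right\rfloor<J,\qquad \rho=2^{-j_0},\qquad\eta=2^{-J}.$$

*The pool.* Let $j_0<j\le J$ and $\delta=2^{-j}$. A *pattern of level $j$* is the union of all translates of one closed dyadic cube of side $\delta$ by the lattice
$$\Lambda_j=(4\rho\mathbb Z)^{n-1}\times16\delta\mathbb Z.$$
There are $16(4\rho/\delta)^{n-1}$ such patterns, and they cover $\mathbb R^n$. Each pattern is a product $\Pi=\Pi_1\times\dots\times\Pi_n$. Hence its *clause*
$$U_\Pi(x)=\min\big(1,\operatorname{dist}(x,\Pi)/\delta\big)=\max_i\min\big(1,\operatorname{dist}(x_i,\Pi_i)/\delta\big)$$
is computed by $n$ NL units and one Max unit. Over all levels, the number of clauses is at most $C2^{(J-j_0)(n-1)}\le C2^{Jn/2}$.

*The rules.* There is one rule for each $c\in\{0,\eta,2\eta,\dots,3\}$ and each closed dyadic cube $Q\subseteq[0,1]^{n-1}$ of side $\rho$. The number of rules is at most $4\cdot2^{J+j_0(n-1)}\le4\cdot2^{Jn/2}$. Let $y_Q$ be the center of $Q$, and let
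$$H=\{(y,z):y\in Q,\ |z-z_c(y)|\le\eta\}.$$
For this rule, take $V=c-2z$, and let $G$ be the minimum of the following continuous $[0,1]$-valued functions:

- for each $i<n$, a function of $y_i$ that is 1 when $|y_i-y_{Q,i}|\le\rho/2$ and 0 when $|y_i-y_{Q,i}|\ge\rho$;
- a function of $z$ that is 1 when $|z-z_c(y_Q)|\le\rho$ and 0 when $|z-z_c(y_Q)|\ge2\rho$;
- all clauses that are identically 1 on $H$.

Since $\eta\le\rho/2$, we have $G=1$ on $H$. On the unit cube, $0\le g\le3$, so by (1) the sets $H$ cover this cube.

*Each rule fires only near its surface.* Let $G(x)>0$, where $x=(y,z)$. We show by induction that
$$|z-z_c(y)|\le5\cdot2^{-j}\qquad(j_0\le j\le J).\tag{2}$$
We have $\|y-y_Q\|<\rho$ and $|z-z_c(y_Q)|<2\rho$, which gives (2) for $j=j_0$.

Now let $j>j_0$ and $\delta=2^{-j}$, and assume that $|z-z_c(y)|\le10\delta$. Take a pattern $\Pi$ of level $j$ that contains $x$. Since $U_\Pi(x)=0$, this clause is not used in $G$. So some point $x'=(y',z')\in H$ has $\operatorname{dist}(x',\Pi)<\delta$. Hence
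$$\|x'-x-\xi\|<2\delta\quad\text{for some }\xi\in\Lambda_j.$$
Since $\|y'-y\|<3\rho/2$ and $2\delta\le\rho$, the first $n-1$ coordinates of $\xi$ are smaller than $4\rho$ in absolute value, so they are 0. Thus $\|y'-y\|<2\delta$, and
$$|z+\xi_n-z_c(y)|\le|z+\xi_n-z'|+|z'-z_c(y')|+|z_c(y')-z_c(y)|<5\delta.$$
By the induction assumption, $|\xi_n|<15\delta$. Therefore $\xi_n=0$, and (2) follows.

By (1) and (2), $|V-f|=|c-g|\le15\eta$ wherever $G>0$. Lemma 1 now gives an NL-Max-Min-Max network with error at most $15\cdot2^{-J}$. Its first Max layer computes the clauses and copies the $n+1$ functions of one variable that belong to each rule. Its width is at most $C2^{Jn/2}$, so the error is at most $Cs^{-2/n}$.

**4°. The architecture $W_D$.** We prove that for all $D\ge2$ and $s\ge\kappa:=6n(n+1)$,
$$E_{W_D}(s)\le4\,(\kappa/s)^{D/(n-1)}.\tag{3}$$
Let $q=2^\ell\ge2$ be the largest power of 2 with $3n(n+1)q\le s$, so that $q>s/\kappa$. Put $J=\lfloor\ell D/(n-1)\rfloor$. If $J=0$, the right-hand side of (3) exceeds 2, and there is nothing to prove. Otherwise, put $N=2^J-1$ and $\eta=1/(4(n+1)N)$.

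*Shifted grids.* For $r=0,\dots,n$, let $\Gamma_r=\frac1N\big(\mathbb Z+\frac r{n+1}\big)$. Let $\gamma_r:\mathbb R\to[0,1]$ be continuous, equal to 0 at distance at most $\eta$ from $\Gamma_r$, and equal to 1 at distance at least $2\eta$. Put $G_r(x)=\min_i\gamma_r(x_i)$.

Different sets $\Gamma_r$ are at least $4\eta$ apart. So each coordinate has $\gamma_r(x_i)<1$ for at most one $r$, and at each point some $G_r$ equals 1.

Now fix $r$. The set $Y$ of points of $[0,1]$ at distance at least $\eta$ from $\Gamma_r$ consists of at most $2^J$ disjoint closed intervals, each shorter than $1/N$. Label these intervals by $J$-bit numbers, and call their products *cells*. Every point of the unit cube with $G_r>0$ lies in $Y^n$, so we describe the signals only on $Y^n$. Each NL function below is prescribed to be constant on each of finitely many disjoint closed intervals or points, and is extended continuously to $\mathbb R$.

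*Codes of cells.* Concatenate the labels of $x_1,\dots,x_{n-1}$, padding the first label with zeros to get $\ell D$ bits in all. Cut this string into $D$ digits $k_1(x),\dots,k_D(x)\in\{0,\dots,q-1\}$. Let $u_0$ be 1 plus the label of $x_n$, and let
$$u_t=q\,u_{t-1}+k_t\qquad(1\le t\le D).$$
The number $u_D$ determines the cell. Let $R$ be an integer larger than all values of all the $u_t$.

For $i<n$, let $\mu_{t,k,i}(x_i)=0$ if all the bits that $x_i$ contributes to the $t$-th digit agree with the corresponding bits of $k$, and let $\mu_{t,k,i}(x_i)=R$ otherwise. Then $\max_i\mu_{t,k,i}$ is 0 if $k_t=k$, and $R$ otherwise.

*The first $D-1$ blocks.* For $1\le t\le D-1$, block $t$ produces $q$ signals
$$v_{t,k}=\begin{cases}u_t&\text{if }k_{t+1}=k,\\ R&\text{otherwise.}\end{cases}$$
For $t=1$, this is done by the layers NL-Min-Max:
$$v_{1,k}=\max\Big(\max_{k'}\min\big(qu_0+k',\ \min_i(R-\mu_{1,k',i})\big),\ \max_i\mu_{2,k,i}\Big).$$
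Here the term $k'=k_1$ equals $u_1$, and the terms for other $k'$ are 0.

For $1<t\le D-1$, two layers NL-Max suffice. Let $\varphi_{k'}(u)=qu+k'$ for integers $0<u<R$, and let $\varphi_{k'}(R)=0$. Then
$$v_{t,k}=\max\Big(\max_{k'}\varphi_{k'}(v_{t-1,k'}),\ \max_i\mu_{t+1,k,i}\Big).$$
The inputs $x_i$ are copied from layer to layer, so each $\mu_{t,k,i}$ is computed only in the NL layer where it is needed.

*The last block.* Let $\psi_k(R)=0$. If $qu+k$ is the code of a cell, let $\psi_k(u)$ be the value of $f$ at a chosen point of that cell. Since $f\ge0$, the function $V_r=\max_k\psi_k(v_{D-1,k})$ differs from $f$ by at most $1/N$ on $Y^n$.

We run this construction for all $r$ in parallel. The final layers NL-Min-Max compute
$$\max_{r,k}\min\big(\psi^{(r)}_k(v^{(r)}_{D-1,k}),\gamma_r(x_1),\dots,\gamma_r(x_n)\big)=\max_r\min(V_r,G_r).$$
For each $r$, every layer uses at most $(2n-1)q+n\le3nq$ units, so the width is at most $s$. By Lemma 1, the error is at most $1/N\le2^{1-J}\le4q^{-D/(n-1)}$. This proves (3).

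**5°. Preparation for the lower bounds.** We work on the cube
$$\Omega=\prod_{i=1}^n\Big[\frac{i-1}n,\frac in\Big].$$
On $\Omega$, we have $x_1\le\dots\le x_n$. So each unit of $B_0$ coincides with a fixed input, and $B_0$ can be dropped. By copying and a change of sign, we may also assume that the network ends with an NL layer and that, if $d\ge1$, the block $B_d$ ends with Max. Thus $a=\Psi(v)$, where $v$ is continuous.

We say that a unit *has $M$ branches* if there are $M$ functions, each of a single input, such that at each point of $\Omega$ the unit's output equals one of them. An NL unit preserves this property. At each point, a unit of $B_j$ equals one of the at most $s$ units of the preceding NL layer. If $b_1=1$, we can group the arguments of a unit of $B_1$ by input, so this unit has $n$ branches. Hence the units of $B_j$ have $M_j$ branches, where $M_0=1$ and, for $j\ge1$,
$$M_j=s^j\ \text{ if }b_1\ge2,\qquad M_j=ns^{j-1}\ \text{ if }b_1=1.$$

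**Lemma 2.** $E_w(s)\ge1/(4nM_d)\ge1/(4ns^d)$.

*Proof.* Let $M=M_d$ and $f=(x_1+x_2)/2$. In $\Omega$, take an $(M+1)\times(M+1)$ grid in $(x_1,x_2)$ with step $1/(nM)$, keeping the other inputs fixed. Each branch is constant along all rows or along all columns. On such a line, the values of $f$ differ by at least $1/(2nM)$. So if the error is less than $1/(4nM)$, each branch can equal the output at no more than $M+1$ grid points. Then $M$ branches cannot serve all $(M+1)^2$ points. ∎

**6°. Test functions and the role of continuity.** Let $N$ be even. Divide $\Omega$ into $N^n$ equal cubes, and let $X$ be the set of their centers. Let $X_+$ be the half of $X$ with $x_1<1/(2n)$. For $p\in X_+$, let $p^*\in X$ be obtained by adding $1/(2n)$ to the first coordinate.

Put $h=1/(4nN)$ and $\beta_p(x)=\max(0,h-\|x-p\|)$. For $A\subseteq X_+$, let
$$f_A=\sum_{p\in A}(\beta_p-\beta_{p^*}),\qquad Z=\{x\in\Omega:f_A(x)=0\}.$$
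The supports of the bumps are disjoint closed cubes in the interior of $\Omega$, so $f_A\in\mathrm{Lip}$. The set $Z$ is compact. It is also connected: a segment between two of its points can be rerouted along the boundaries of these cubes, which are connected because $n\ge2$.

**Lemma 3.** *Let $v$ be continuous, and let $|\Psi(v)-f_A|<h/2$ on $\Omega$.*

- *The set $S=\{p\in X:v(p)>\max_Zv\}$ is equal to $A$ or to $A^*$.*
- *Suppose also that $v=\max_k\Phi_k(v_k)$ with continuous $v_k$. Let $I_k$ be the interval $v_k(Z)$, and let $S'=\{p\in X:v_k(p)\notin I_k\text{ for some }k\}$. Then $S\subseteq S'\subseteq A\cup A^*$.*

*Proof.* The set $I=v(Z)$ is an interval on which $|\Psi|<h/2$. For $p\in A\cup A^*$, we have $|\Psi(v(p))|>h/2$, so $v(p)\notin I$. All other points of $X$ lie in $Z$.

Suppose that for some $p\in A$ and $p'\in A^*$, the values $v(p)$ and $v(p')$ lie on the same side of $I$. Assume that $v(p)$ is no farther from $I$ than $v(p')$; the other case is symmetric. The support of $\beta_{p'}$ is connected and meets $Z$, so it contains a point $x$ with $v(x)=v(p)$. Then $\Psi(v(x))>h/2$ while $f_A(x)\le0$, a contradiction. So $v(A)$ and $v(A^*)$ lie on opposite sides of $I$, which proves the first statement.

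If $p\in S$, then for some $k$ we have $\Phi_k(v_k(p))>\max_Zv$. Since $\Phi_k\le\max_Zv$ on $I_k$, it follows that $v_k(p)\notin I_k$. Finally, no point of $Z$ belongs to $S'$. ∎

Each of the sets $S$ and $S'$ determines $A$: a point $p\in X_+$ is in $A$ exactly when $p$ or $p^*$ is in the set. We thus obtain the following principle.

(∗) *If $E_w(s)<1/(8nN)$, then networks of width at most $s$ give rise to at least $2^{N^n/2}$ different sets $S$. If $b_d=1$, they also give rise to that many different sets $S'$.*

**7°. The cases $m\le2$.** We treat $m\le1$ in a form that will also be needed for Proposition 4. Consider L-NL-Max-NL, which covers all min-max architectures with $m\le1$ on $\Omega$. Take $N=4$ and $A\ne\emptyset$, and suppose that the error is less than $h/2=1/(32n)$. Each $v_k$ is affine, so it is constant on some line through any given $p\in X$. This line meets the boundary of $\Omega$, which lies in $Z$. Hence $S'=\emptyset$, contradicting Lemma 3.

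For $m=2$, it is enough to consider NL-Min-NL-Max-NL. Here $v_k=\min_ig_{ki}(x_i)$, with at most one function for each $i$. The set $S'$ is determined once we know, for each $k$, each $i$, and each of the $N$ grid values of $x_i$, whether $g_{ki}(x_i)$ is below, inside, or above $I_k$. (A missing function counts as being above.) So there are at most $3^{nNs}$ sets $S'$. This is less than $2^{N^n/2}$ for a suitable even $N\le Cs^{1/(n-1)}$, and (∗) gives the desired bound.

**8°. Counting for $m\ge3$.** An *entry* of the $j$-th NL layer is a pair consisting of a unit of this layer and a value that the unit's argument takes on $X$. We list the entries by unit, and then by increasing argument. Each branch takes at most $N$ values on $X$, so the number of entries is at most
$$P_j=NsM_{j-1}\le nNs^{\max(1,\,j-e)},$$
where $e=1$ if $b_1=1$, and $e=0$ otherwise.

Each entry has an output value. The *record* of the layer gives, for each entry, the rank of its output among the distinct outputs of all entries of this layer. After padding the list to length $P_j$, there are at most $P_j^{P_j}$ possible records. The connections between the units can be described by $Cs^2$ bits.

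We claim that the connections and the records of the first $j-1$ NL layers determine which entry each unit of the $j$-th NL layer uses at each $p\in X$. For $j=1$ this is clear. If it holds for $j$, then the $j$-th record gives the ranks of the outputs of that layer at every $p$. Min and Max commute with taking ranks, so we get the ranks of all outputs of $B_j$ on $X$. These ranks identify the entries used in the next NL layer, which proves the claim.

To determine $S$, we need the connections, the first $d-1$ records, and only *one bit* for each entry of the $d$-th NL layer: whether its output exceeds $\max_Zv$. Indeed, Min and Max act on these bits as "and" and "or". So if $E_w(s)<1/(8nN)$, then (∗) implies that
$$N^n\le C\Big(s^2+\sum_{j<d}P_j\log P_j+P_d\Big).\tag{4}$$

If $b_d=1$, then $d\ge2$, and we count the sets $S'$ instead. The functions $v_k$ are outputs of $B_{d-1}$. Besides the connections and the first $d-1$ records, we only need to know, for each $k$, the interval of ranks whose values lie in $I_k$. This takes at most $2s\log(P_{d-1}+1)\le CP_{d-1}\log P_{d-1}$ bits. Hence, *for $b_d=1$, inequality (4) holds without the term $P_d$.*

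We have $D=d-e$ when $b_d\ge2$, and $D=d-1-e$ when $b_d=1$. So in both cases, $E_w(s)<1/(8nN)$ implies that
$$N^n\le C\big(s^2+Ns^D\log(Ns)\big).\tag{5}$$
When $b_d\ge2$ and $D\ge2$, it implies the stronger inequality
$$N^n\le C\big(s^2+Ns^{D-1}\log(Ns)+Ns^D\big).\tag{6}$$

**9°. Conclusion for $m\ge3$.** If $n=2$, $D=1$, and $b_d\ge2$, then $M_d\le2s$. Lemma 2 gives $E_w(s)\ge1/(16s)$, as required.

In the remaining cases, let $N$ be the smallest even integer not less than $\lambda\nu$, where $\lambda\ge2$ and $\nu$ is chosen as follows.

- If $b_d\ge2$ and $D\ge2$, take $\nu=s^{D/(n-1)}$ and use (6).
- If $D=1$ and $n\ge3$, take $\nu=s^{2/n}$ and use (5). Here $\nu s\log s\le Cs^2$.
- If $w$ is exceptional, take $\nu=(s^D\log s)^{1/(n-1)}$ and use (5). Here $s^2\le Ns^D$.

In each case, $N\le2\lambda\nu$ and $\log(Ns)\le C\log\lambda\cdot\log s$. So the indicated inequality implies that $\lambda^{n-1}\le C\log\lambda$, with $C$ independent of $s$ and $\lambda$. For a large enough constant $\lambda$, this is false. Therefore $E_w(s)\ge1/(8nN)\ge1/(16n\lambda\nu)$. This completes the proof of Proposition 1. ∎

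**Proof of Proposition 2.** With at most three layers, we have $m\le2$. Now suppose that $D\ge2$. Then $d\ge2$, and exactly $d-D$ of the two blocks $B_1,B_d$ have one layer. So the number of layers is at least
$$d+m\ge2d+2-(d-D)\ge2D+2.$$
Hence $D\ge2$ requires $T\ge6$ and $D\le\lfloor T/2\rfloor-1$. Since $1/(n-1)\le2/n<2/(n-1)$, no exponent exceeds the stated values. By Definition 3, the listed architectures attain them. ∎

**Proof of Proposition 3.** Let $w$ have $T\ge1$ layers, and let $E_w(s)\le\varepsilon$. By Lemma 2, $1/\varepsilon\le4ns^T\le s^{T+1}$. Therefore
$$1+\frac{\log(1/\varepsilon)}{\log s}\le T+2\le3T.$$
Conversely, by (3), the architecture $W_D$ has error at most $\varepsilon$ for
$$D=\max\Big(2,\Big\lceil\frac{(n-1)\log(4/\varepsilon)}{\log(s/\kappa)}\Big\rceil\Big).$$
It has $2D+2$ layers. Since $s\ge2\kappa$, we have $\log s\le(1+\log\kappa)\log(s/\kappa)$, and the upper bound follows. ∎

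**Proof of Proposition 4.**

*Sufficiency.* Linear combinations of the functions $\sigma(a\cdot x+b)$, where $\sigma$ is the logistic function, are dense in $C([0,1]^n)$ [3]. So the first condition is sufficient.

Assume that only the second condition holds. Let $F$ be the type of the first L or NL layer, and let $F'$ and $F''$ be the types of the next two layers other than NL. Two successive members of this triple cannot both be L, since we would then have L-NL-L. If $F'=F''$ is Min or Max, then an NL layer separates them. In the subsequence $F$-$F'$-NL-$F''$, a change of sign then replaces $F'$ by the opposite type.

So we may assume that $F\ne F'$ and $F'\ne F''$. Up to interchanging Min and Max everywhere, five cases remain. In each, it is enough to approximate a polynomial $f$. Let $K$ be its Lipschitz constant on the cube.

- *NL-Min-Max and L-Min-Max.* As in [9], use $\max_p\big(f(p)-K\|x-p\|\big)$ over a finite $\delta$-net of points $p$. This function lies between $f-2K\delta$ and $f$. Each term is the minimum of the $2n$ functions $f(p)\pm K(x_i-p_i)$, which are affine and depend on one input.
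- *NL-L-Max.* In the same way, use $\max_p\big(f(p)-K\sum_i|x_i-p_i|\big)$.
- *L-Max-L* (see also [8]). For large $\lambda$, both $f+\lambda\sum_ix_i^2$ and $\lambda\sum_ix_i^2$ are convex on the cube. Approximate each by a maximum of finitely many tangent affine functions, and subtract.
- *NL-Min-L.* These networks compute a linear space that contains all functions $\min_ig_i(x_i)$ with continuous $g_i$. The indicator of a closed box is a bounded pointwise limit of such functions. So a finite signed measure that annihilates this space vanishes on all boxes, and is therefore zero. By the Hahn–Banach and Riesz theorems, the space is dense.

*Necessity.* Suppose that both conditions fail. On $\Omega$, we drop the initial Min and Max layers, as in Part 5°. What remains is a subsequence of L-NL-Max-NL, L-NL-Min-NL, or NL-L-NL. The first is not universal by Part 7°, and the second reduces to the first by a change of sign.

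For NL-L-NL, we have $a=\Psi(v)$ with $v=\sum_ig_i(x_i)$. Take $N=4$, and let $A$ consist of two points that differ in both of the first two coordinates. If $|a-f_A|<h/2$, then by Lemma 3, the two points $p,p'$ of either $A$ or $A^*$ satisfy
$$v(p)+v(p')>2\max_Zv.$$
Exchanging the first coordinates of $p$ and $p'$ does not change this sum, but it gives two points of $Z$. This contradiction completes the proof. ∎
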